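# Almost Sure Convergence of Kesten's Stepsize Rule in Stochastic Approximation and Reinforcement Learning with Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kesten's rule lowers the stepsize of a stochastic approximation algorithm only when the update changes sign. Its convergence theory requires conditionally centered, nondegenerate noise, which excludes much of reinforcement learning. We determine which forms of the rule converge for contractive algorithms with Markovian noise. From a small enough initial stepsize, one counter per coordinate gives almost sure convergence for maximum-norm contractions, and one shared counter gives it for every norm. The noise may be degenerate, and the iterates are not assumed bounded. Our condition on the base stepsizes is necessary, and we obtain squared-error rates up to $O(t^{-1}\ln t)$. We also prove that $Q$-learning with Kesten's rule converges whenever all state-action pairs are visited infinitely often. Both standard multivariate forms of the rule can fail for on-policy linear temporal difference learning, where the shared counter converges.

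## 1. Introduction

Many learning algorithms update a vector $w_t\in\mathbb R^d$ by

$$
w^i_{t+1}=w^i_t+\alpha^i_tG^i_t,\qquad G_t=H(w_t,Y_{t+1})-w_t. \tag{SA}
$$

Superscripts denote coordinates, $\{Y_t\}$ is the noise, and $w_0$ is deterministic. Kesten (1958) proposed to choose the stepsizes from the signs of the updates. Updates of one sign suggest that the solution is still far away, so the stepsize is kept. A sign change suggests oscillation, so the stepsize is lowered.

Fix a base sequence $a_0\ge a_1\ge\cdots>0$. Coordinate $i$ *reverses* at step $t$ if $G^i_t$ is nonzero and has the opposite sign to the latest nonzero $G^i_s$ with $s<t$. We consider three multivariate forms of the rule.

- **Coordinatewise rule.** $\alpha^i_t=a_{k^i_t}$, where $k^i_t$ counts the reversals of coordinate $i$ before step $t$.
- **Inner-product rule** (Delyon and Juditsky, 1993). $\alpha^i_t=a_{k_t}$, where $k_t$ counts the steps $1\le s<t$ with $\langle G_s,G_{s-1}\rangle<0$.
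- **Shared rule.** $\alpha^i_t=a_{k_t}$, where $k_t$ counts the steps before $t$ at which some coordinate reverses.

Kesten's rule is a standard option in approximate dynamic programming (George and Powell, 2006). Its known guarantees, however, assume conditionally centered noise that forces sign changes near the solution. In reinforcement learning (RL), the noise is Markovian, and deterministic transitions make it degenerate. Andrieu, Tadić and Vihola (2015) raised the Markovian case and pointed to the need to show that the counter diverges. We know of no convergence theorem for this case.

| | Rule | Markovian noise | Conclusion |
|---|---|:-:|---|
| Kesten (1958) | scalar | | converges |
| Delyon and Juditsky (1993) | inner-product | | converges |
| Theorem 1 | coordinatewise | ✓ | converges for maximum norms |
| Theorem 1 | shared | ✓ | converges for all norms |
| Proposition 4 | inner-product | ✓ | can fail for every base sequence |
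| Theorem 7 | coordinatewise | ✓ | can diverge for the Euclidean norm |

*Table 1: Results on Kesten's rule. The norm is the one in which the mean of $H$ contracts.*

**Contributions.** We prove **(1)** almost sure convergence under a sharp condition on $\{a_k\}$, **(2)** almost sure rates without a nondegeneracy assumption, and **(3)** convergence of $Q$-learning under any behavior that keeps visiting all pairs. Counterexamples settle the remaining combinations in Table 1.

**Technical Innovation.** The usual route shows that the counters grow linearly, which makes the stepsizes square summable. This is false in our setting, where some counters may stop while others diverge. We instead cut the trajectory at the reversals. Between two cuts the iterate is monotone, so it makes a bounded expected number of attempts to climb against the mean drift, however long the piece lasts. An attempt at counter value $k$ succeeds with probability $O(e^{-c/a_k})$. We then sum over counter values rather than over time.

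**Notations.** We write $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$, and $e_i$ for the $i$th unit vector. A weighted maximum norm has the form $\max_i|w^i|/\omega_i$ with $\omega_i>0$.

## 2. Main Results

**Assumption 1.** Given $\mathcal F_t$, the law of $Y_{t+1}$ is $P_{w_t}(Y_t,\cdot)$. Each kernel $P_w$ has a stationary law $\pi_w$. There are $C_P<\infty$ and $\varrho<1$ such that, for all $w,w',y,n$,

$$
\|P_w^n(y,\cdot)-\pi_w\|_{\rm TV}\le C_P\varrho^n,\qquad
\|P_w(y,\cdot)-P_{w'}(y,\cdot)\|_{\rm TV}\le C_P\frac{\|w-w'\|}{1+\|w\|}.
$$

Every fixed finite, irreducible and aperiodic chain qualifies. Let $h(w)=\int H(w,y)\,\pi_w(dy)$.

**Assumption 2.** There are $w_*$ and $\kappa\in[0,1)$ with $\|h(w)-w_*\|\le\kappa\|w-w_*\|$ for all $w$.

**Assumption 3.** $H(\cdot,y)$ is Lipschitz uniformly in $y$, and $\sup_y\|H(w_*,y)\|<\infty$.

**Assumption LR1.** $\sum_ka_k=\infty$, and $\sum_ke^{-\epsilon/a_k}<\infty$ for every $\epsilon>0$.

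**Assumption LR2.** $a_k=C_a/(k+k_0)^\nu$ with $k_0\ge1$ and $\nu\in(0,1]$. If $\nu=1$, then $C_a\ge5/(1-\kappa)$.

The second part of LR1 holds whenever $a_k=o(1/\ln k)$, so LR2 implies LR1. We say that the rule *matches* the norm in either of two cases: the rule is shared, or the rule is coordinatewise and $\|\cdot\|$ is a weighted maximum norm.

**Theorem 1 (Almost Sure Convergence).** *Suppose Assumptions 1–3 and LR1 hold, and the rule matches the norm.*

*(i) Almost surely, either $w_t\to w_*$ or some coordinate is eventually monotone and unbounded.*

*(ii) There is $\bar a>0$, independent of $w_0$ and $\{a_k\}$, such that $a_0\le\bar a$ implies $w_t\to w_*$ almost surely.*

**Theorem 2 (Almost Sure Rates).** *In the setting of Theorem 1, suppose also that LR2 holds, $a_0\le\bar a$, the noise takes finitely many values, and $P_{w_*}$ is irreducible. Then, for a deterministic constant $C$,*

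$$
\limsup_{t\to\infty}\frac{t^\nu}{\ln t}\,\|w_t-w_*\|^2\le C\quad\text{a.s.}
$$

Section 5 proves both theorems. The rate is in terms of the iteration number $t$, even when some counters grow much more slowly. For $\nu=1$ it is within a logarithm of the rate of a sample mean.

Neither half of LR1 can be weakened.

**Proposition 3 (LR1 Is Necessary).** *Let $d=1$, let $H(w,y)=y$, and let $\{Y_t\}$ be independent uniform signs. If $a_0<1$ and LR1 fails, then $\mathbb P(w_t\to0)=0$ for almost every $w_0\in(-1,1)$.*

Appendix B.1 gives the proof. Theorem 1 has no analogue for the inner-product rule.

**Proposition 4 (The Inner-Product Rule Can Stall).** *There is an instance of Assumptions 1–3 with $d=2$ and $\kappa=0$ on which the inner-product rule never converges to $w_*$, whatever $w_0$ and $\{a_k\}$ are.*

*Proof.* Let $Y_t\in\mathbb Z_5$ stay put or advance by one, each with probability $1/2$. Set $H(w,y)=\phi(y)=(\cos\frac{2\pi y}5,\sin\frac{2\pi y}5)$, so that $h\equiv0=w_*$. If $w_t\to0$, then $\langle G_t,G_{t-1}\rangle\ge\cos\frac{2\pi}5-o(1)$, which is eventually positive. The counter therefore stops at some $k$, and $\|w_{t+1}-w_t\|_2\to a_k>0$. This contradicts convergence. ∎

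## 3. Reinforcement Learning Applications

Consider a finite Markov decision process with bounded rewards and discount $\gamma\in[0,1)$. Its trajectory is $S_0,A_0,R_1,S_1,\dots$.

**$Q$-learning.** The iterate is a table $q_t$, and

$$
G_t=\delta_te_{(S_t,A_t)},\qquad \delta_t=R_{t+1}+\gamma\max_{a'}q_t(S_{t+1},a')-q_t(S_t,A_t).
$$

Under the coordinatewise rule, each pair counts the sign changes of its own temporal difference (TD) errors.

**Theorem 5.** *Let LR1 hold with $a_0\le1$. Let the actions be chosen in any history-dependent way that visits every pair infinitely often almost surely. Then $Q$-learning with the coordinatewise rule converges almost surely to the optimal action values $q_*$.*

Appendix B.2 gives the proof. LR1 is necessary here too, since Proposition 3 describes $Q$-learning with one state, one action and $\gamma=0$.

The theorems of Watkins and Dayan (1992) and Tsitsiklis (1994) require square-summable stepsizes and do not imply Theorem 5. For example, take deterministic transitions, deterministic nonnegative rewards and $q_0=0$. With $\mathcal T$ the Bellman optimality operator, induction gives $q_t\le q_{t+1}\le\mathcal Tq_t\le\mathcal Tq_{t+1}$. No reversal ever occurs, and for $a_0=1$ the algorithm is asynchronous value iteration.

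**TD learning.** Tabular off-policy TD uses $G_t=\rho_t(R_{t+1}+\gamma w_t^{S_{t+1}}-w_t^{S_t})e_{S_t}$, where $\rho_t$ is the importance ratio. On-policy linear TD with features $\phi$ uses

$$
G_t=\bigl(R_{t+1}+\langle\gamma\phi(S_{t+1})-\phi(S_t),w_t\rangle\bigr)\phi(S_t).
$$

**Corollary 6.** *Fix a behavior policy with full support and an irreducible, aperiodic state chain. Let the reward be a function of the transition. Then Theorems 1 and 2 apply to $Q$-learning and tabular off-policy TD under the coordinatewise or shared rule. With rescaled thresholds on $a_0$ and $C_a$, they also apply to linear TD with linearly independent features under the shared rule.*

*Proof.* The possible transitions $Y_{t+1}=(S_t,A_t,S_{t+1})$ form a finite, irreducible, aperiodic chain, and Assumption 3 is immediate.

In the tabular cases, $h(w)=(I-\Lambda)w+\Lambda\mathcal Tw$. Here $\Lambda$ is the diagonal matrix of stationary visit frequencies and $\mathcal T$ is the relevant Bellman operator. This map is a maximum-norm contraction with modulus $1-(1-\gamma)\min_i\Lambda_{ii}$.

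For linear TD, the mean update is $Aw+b$ with $A+A^\top$ negative definite (Tsitsiklis and Van Roy, 1997). Thus $I+\beta A$ is a Euclidean contraction for small $\beta>0$. Replacing $(G_t,a_k)$ by $(\beta G_t,a_k/\beta)$ changes neither the iterates nor the reversals. ∎

The other two rules can fail for linear TD. For the inner-product rule, take the chain and features of Proposition 4 with all rewards equal to one. Then $w_*=0$ and $G_t=\phi(S_t)+O(\|w_t\|)$, so the same proof applies. The coordinatewise rule can diverge.

**Theorem 7.** *For every $C_a>0$, there is a finite, irreducible, aperiodic Markov reward process with zero rewards and two linearly independent features that has the following property. For every $k_0\ge1$ and almost every $w_0$, on-policy linear TD with the coordinatewise rule and $a_k=C_a/(k+k_0)$ satisfies $\|w_t\|_2\to\infty$ almost surely.*

Appendix B.3 gives the construction. After the rescaling in Corollary 6, this instance satisfies Assumptions 1–3 in the Euclidean norm. Since $k_0$ is arbitrary, a small $a_0$ does not help. The matching condition in Theorem 1 therefore cannot be dropped.

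## 4. Related Works

**Sign-based stepsizes.** Kesten (1958) treated scalar problems, and Delyon and Juditsky (1993) proved convergence and asymptotic normality for the inner-product rule. Plakhov and Cruz (2005) and Cruz (2011) allow the stepsize to increase as well. All of these works use conditionally centered noise.

The closest work with Markovian noise is Andrieu et al. (2015). They give recurrence criteria for controlled chains and propose them as a step toward analyzing Kesten's rule. Their mixing assumptions are weaker than ours. Proposition 4 shows that, for the inner-product rule, returning near the solution need not make the counter diverge.

**Deterministic stepsizes.** Chen et al. (2024) give mean-square bounds for contractive algorithms with Markovian noise. Liu, Xie and Zhang (2026) give almost sure squared-error rates, which reach $o(t^{-\zeta})$ for every $\zeta<1$ with suitable harmonic stepsizes. These results concern one prescribed schedule used by all coordinates.

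**Techniques.** The exponential condition in LR1 is classical for deterministic stepsizes (Benaïm, 1999; Kushner and Yin, 2003). We use the Poisson equation as in Benveniste, Métivier and Priouret (1990). Replacing a norm by a nearby smooth one follows Chen et al. (2024), and shrinking a bound one coordinate at a time follows Tsitsiklis (1994). The new ingredient is the count of climbing attempts per counter value.

## 5. Proofs of Theorem 1 and Theorem 2

Translate so that $w_*=0$. Put $G(w,y)=H(w,y)-w$ and $\lambda=(1-\kappa)/10$. Every counter is at most $t$ at time $t$. Hence every stepsize sequence is nonincreasing and satisfies $\alpha_t\ge a_t$. LR1 also gives $a_k\to0$.

### 5.1 Gauges and Zones

We write the norm as a maximum of finitely many functions $V$, called *gauges*.

- For the coordinatewise rule, rescale the coordinates so that the norm is $\ell_\infty$. This preserves reversals. The gauges are $V(w)=\pm w^i$. Such a gauge *owns* coordinate $i$, and we set $G^V=G^i$.
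- For the shared rule, approximate the norm by one of the form $(\sum_j\langle v_j,w\rangle^{2p})^{1/2p}$, closely enough that Assumption 2 holds with modulus $(1+\kappa)/2=1-5\lambda$. We use this norm from now on and keep $\lambda$ unchanged. The only gauge is $V=\|\cdot\|$. It owns all coordinates, and $G^V=G$.

Each gauge is 1-Lipschitz and has its own counter and stepsize. We omit the index $V$ when it is fixed. By the definition of a reversal, the following holds.

**(M)** On any time interval where the counter of $V$ is constant, every coordinate owned by $V$ is monotone.

Let $L$ be the Lipschitz constant of $G$, and let $\sigma_V=\sup_y\|G^V(0,y)\|$. Where $V(w)>0$, define

$$
f(w,y)=\langle\nabla\ln V(w),G(w,y)\rangle,\qquad \bar f(w)=\int f(w,y)\,\pi_w(dy).
$$

We have $\langle\nabla V(w),w\rangle=V(w)$, so $\bar f(w)\le\|h(w)\|/V(w)-1$. For both rules this gives

$$
\bar f(w)\le-5\lambda\quad\text{whenever }V(w)\ge(1-5\lambda)\|w\|>0. \tag{1}
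$$

A *radius* is a deterministic nonincreasing sequence $r_t>0$ with $\ln(r_t/r_{t+1})\le\lambda a_t$. Given a radius, define an inner and an outer zone for each gauge:

$$
\begin{aligned}
D_t&=\{w:V(w)\ge\max((1-4\lambda)\|w\|,\ r_t)\},\\
D_t^+&=\{w:V(w)\ge\max((1-5\lambda)\|w\|,\ r_t/2)\}.
\end{aligned}
$$

Set $b^V_t=1+\sigma_V/r_t$. Given $\eta>0$, call step $t$ *slow* if

$$
b^V_t\,\alpha^V_t\,\|G^V_t\|\le\eta\max(\|w_t\|,r_t)\quad\text{for every gauge }V.
$$

A slow step satisfies $\|w_{t+1}-w_t\|\le\eta\max(\|w_t\|,r_t)$. Let $\Omega_\eta$ be the event that all but finitely many steps are slow.

### 5.2 Noise Decomposition and Bounds

Fix a gauge. Call $[s,t)$ *regular* if, for each $j\in[s,t)$, step $j$ is slow and $w_j\in D_j^+$. With $u_j=f(w_j,Y_{j+1})$, put

$$
\Sigma(s,t)=\sum_{j=s}^{t-1}(u_j+3\lambda),\qquad Z_s=\sup\{\Sigma(s,t):t\ge s,\ [s,t)\text{ regular}\}\ge0.
$$

**Lemma 8.** *There are $\eta_0\in(0,\lambda/8]$ and $c_0>0$, independent of $w_0$, $\{a_k\}$ and the radius, such that the following holds for $\eta\le\eta_0$. On every regular interval,*

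$$
\ln V(w_t)-\ln V(w_s)\le\alpha_sZ_s-2\lambda\sum_{j=s}^{t-1}\alpha_j. \tag{2}
$$

*For $s<t$ and every $\mathcal F_s$-measurable $z\ge0$,*

$$
\mathbb P\bigl([s,t)\text{ regular},\ \Sigma(s,t)\ge z\mid\mathcal F_s\bigr)\le3\exp\bigl(-c_0(z+t-s)/b_t^2\bigr). \tag{3}
$$

See Appendix A.1. From now on $\eta\le\eta_0$. Write $X_t=\ln(V(w_t)/r_t)$. By (2) and the definition of a radius, regular intervals satisfy

$$
X_t-X_s\le\alpha_sZ_s-\lambda\sum_{j=s}^{t-1}a_j. \tag{4}
$$

### 5.3 Counting Climbs

A *visit* of $V$ is a maximal interval of times $t$ with $w_t\in D_t$. Call $V$ *tame* on a sample path if two conditions hold:

- No visit is infinite.
- In all but finitely many visits, $X_t$ never exceeds its value at the start of the visit by more than $\lambda$.

During a visit, $X_t\ge0$. Since $\sum a_j=\infty$, (4) gives the first condition on $\Omega_\eta$ whenever $Z_s<\infty$ for all large $s$.

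**Lemma 9.** *On $\Omega_\eta$, if every gauge is tame, then $\limsup_t\|w_t\|/r_t\le2$.*

**Lemma 10.** *For every $b\ge1$ there is $\eta(b)\in(0,\eta_0]$, independent of $w_0$, $\{a_k\}$ and the radius, with the following property. Let $\sup_tb^V_t\le b$. For the shared rule, let the radius also be constant. Then $V$ is tame almost surely on $\Omega_{\eta(b)}$.*

These are proved in Appendices A.2 and A.3.

### 5.4 Almost Sure Convergence (Proof of Theorem 1)

(i) Let $E$ be the event that no coordinate is eventually monotone and unbounded. Consider a gauge on $E$.

- If its counter diverges, then $\alpha^V_t\to0$, so $\alpha^V_t\|G^V_t\|=o(1+\|w_t\|)$.
- If its counter stops, its coordinates are eventually monotone by (M). On $E$ they are bounded and hence converge, so $\alpha^V_t\|G^V_t\|\to0$.

Thus $E\subseteq\Omega_\eta$ for every constant radius $r$ and every $\eta>0$. Lemmas 9 and 10 give $\limsup_t\|w_t\|\le2r$ almost surely on $E$. Let $r\downarrow0$ along a sequence.

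(ii) Take a positive constant radius $r\ge\max_V\sigma_V$, so that $b^V_t\le2$. Then

$$
b^V_t\alpha^V_t\|G^V_t\|\le2a_0(1+L)\max(\|w_t\|,r).
$$

With $\bar a=\eta(2)/(2+2L)$, every step is slow for $\eta=\eta(2)$. By Lemmas 9 and 10, the iterates are almost surely bounded. Part (i) then gives convergence. ∎

### 5.5 Almost Sure Rates (Proof of Theorem 2)

Theorem 1 gives $w_t\to0$ almost surely. The next lemma is proved in Appendix A.4.

**Lemma 11.** *There is a deterministic $C_1$ such that, almost surely, every gauge with $\sigma_V>0$ has $\alpha^V_t\le C_1a_t$ for all large $t$.*

Take $r_t=\sqrt{Ka_t\ln t}$ from a large time onward, and keep $r_t$ constant before that time. The constant $K$ is chosen below. This is a radius, because LR2 gives, for large $t$,

$$
0\le\ln\frac{r_t}{r_{t+1}}\le\frac{\nu}{2(t+k_0)}\le\lambda a_t.
$$

Set $\eta=\eta(2)$. If $\sigma_V=0$, then $b^V_t\alpha^V_t\|G^V_t\|\le a_0L\|w_t\|\le\eta\|w_t\|$. If $\sigma_V>0$, the same quantity is $O(a_t/r_t)=o(r_t)$ by Lemma 11. Hence $\mathbb P(\Omega_\eta)=1$.

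*Gauges with $\sigma_V>0$.* Let $z_s=\lambda/(C_1a_s)$. Since $1/a_t\le1/a_s+(t-s)/C_a$, we have

$$
z_s+t-s\ge c_1/a_t,\qquad c_1=\min(\lambda/C_1,C_a).
$$

Also $b_t\le2\sigma_V/r_t$ for large $t$. Choose $K>0$ with $c_0c_1K\ge12\max_V\sigma_V^2$. For large $s$, (3) then yields

$$
\mathbb P(Z_s>z_s)\le3\sum_{t>s}t^{-3}.
$$

This is summable in $s$. So $\alpha_sZ_s\le\lambda$ eventually, and (4) shows that $V$ is tame.

*Gauges with $\sigma_V=0$.* For the coordinatewise rule, $b_t=1$ and Lemma 10 shows that $V$ is tame.

Lemma 9 now proves the theorem, except for the shared rule with $\sigma_V=0$. In that case $w_0=0$ is trivial, so let $w_0\ne0$. The proof of Lemma 8 applies unchanged with $r_t\equiv0$, $b_t\equiv1$ and $D_t^+=\{w\ne0\}$. All steps are slow and no iterate is zero, so every interval is regular. By (3), $Z_0<\infty$ almost surely. By (2),

$$
\|w_t\|=O\Bigl(\exp\Bigl(-2\lambda\sum_{j<t}a_j\Bigr)\Bigr),
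$$

which is $O(1/t)$ under LR2. ∎

## 6. Conclusion

Under Markovian noise, Kesten's rule converges when the way reversals are counted matches the norm of the contraction. Separate counters suit tabular RL, and a shared counter also covers linear TD. Our analysis uses uniformly ergodic chains and noise that is bounded at the solution, and our rates are asymptotic. Weaker mixing and finite-time bounds remain open.

## Appendix A. Proofs in Section 5

We use Abel's inequality: for positive nonincreasing weights $\alpha_j$,

$$
\sum_{j=s}^{t-1}\alpha_jx_j\le\alpha_s\max_{s\le t'\le t}\sum_{j=s}^{t'-1}x_j.
$$

Constants $C\ge1$ may change between lines. They do not depend on $w_0$, $\{a_k\}$, $\eta$ or the radius.

### A.1 Proof of Lemma 8

Let $w_j\in D_j^+$ and $v=V(w_j)$. Then $\max(\|w_j\|,r_j)\le2v$, so

$$
\sup_y\|G^V(w_j,y)\|\le\sigma_V+L\|w_j\|\le Cb_jv.
$$

The function $\ln V$ depends only on the coordinates that $V$ owns. By homogeneity, its gradient and Hessian are bounded by $C/V$ and $C/V^2$. Therefore

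$$
\sup_y|f(w_j,y)|\le C\min\bigl(b_j,\ (1+\|w_j\|)/v\bigr). \tag{5}
$$

Suppose also that step $j$ is slow and $\eta\le1/4$. Then $\|w_{j+1}-w_j\|\le2\eta v$ and $\alpha_j\|G^V_j\|\le2\eta v/b_j$. In particular, $V\ge v/2$ on the segment from $w_j$ to $w_{j+1}$. The derivative bounds give

$$
\sup_y|f(w_{j+1},y)-f(w_j,y)|\le\frac Cv\,\eta v+\frac C{v^2}\,\frac{\eta v}{b_j}\,b_jv\le C\eta, \tag{6}
$$

$$
\ln V(w_{j+1})-\ln V(w_j)\le\alpha_ju_j+\frac{C\alpha_j^2\|G^V_j\|^2}{v^2}\le\alpha_j(u_j+C\eta).
$$

If $C\eta_0\le\lambda$, the last bound is at most $\alpha_j(u_j+3\lambda)-2\lambda\alpha_j$. Abel's inequality gives (2).

For (3), let $\Pi_w$ be the kernel whose rows all equal $\pi_w$. On bounded functions with the supremum norm, define

$$
F_w=(I-P_w+\Pi_w)^{-1}=I+\sum_{n\ge1}(P_w^n-\Pi_w).
$$

Assumption 1 gives $\|F_w\|\le C$. The identity $\pi_{w'}-\pi_w=\pi_{w'}(P_{w'}-P_w)F_w$ and the resolvent identity give

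$$
\|F_{w'}-F_w\|\le C\|w'-w\|/(1+\|w\|).
$$

Put $\varphi(w,\cdot)=(F_w-I)f(w,\cdot)$. It solves $P_w(f+\varphi)-\varphi=\bar f(w)$. By (5), $\sup_y|\varphi(w_j,y)|\le Cb_j$ when $w_j\in D_j^+$. If step $j$ is also slow, then (5), (6) and the bound on $F_{w'}-F_w$ give

$$
\sup_y|\varphi(w_{j+1},y)-\varphi(w_j,y)|\le C\eta.
$$

When $w_j\in D_j^+$, let

$$
\xi_j=u_j-\bar f(w_j)+\varphi(w_j,Y_{j+1})-\varphi(w_j,Y_j),
$$

and otherwise let $\xi_j=0$. These are martingale differences with $|\xi_j|\le Cb_j$.

On a regular interval, the $\varphi$ terms telescope up to $C\eta$ per step. Take $\eta_0$ small enough that $C\eta_0\le\lambda$ here too. Since $b_j$ is nondecreasing, (1) gives

$$
\Sigma(s,t)\le\sum_{j=s}^{t-1}\xi_j-\lambda(t-s)+Cb_t.
$$

By Hoeffding's lemma, for any $\theta>0$ the probability in (3) is at most

$$
\exp\Bigl(-\theta z-\theta\lambda(t-s)+\theta Cb_t+\tfrac12\theta^2C^2b_t^2(t-s)\Bigr).
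$$

The choice $\theta=\lambda/(Cb_t)^2$ proves (3) with $c_0=\lambda^2/(2C^2)$. ∎

### A.2 Proof of Lemma 9

Let $m_t=\|w_t\|/r_t$, and take a large $t$ with $m_t\ge1$. Choose a gauge with $V(w_t)=\|w_t\|$. Then $t$ belongs to a visit of $V$, which starts at some time $s=s(t)$. There are finitely many gauges and no infinite visits, so $s(t)\to\infty$.

Since $w_{s-1}\notin D_{s-1}$,

$$
V(w_{s-1})/r_{s-1}\le M:=\max((1-4\lambda)m_{s-1},1).
$$

Step $s-1$ is slow, so $V(w_s)/r_s\le(1+2\eta)e^{\lambda a_{s-1}}M\le e^\lambda M$. Tameness gives $m_t\le e^{2\lambda}M$, and hence

$$
m_t\le\max\bigl(2,\ e^{-2\lambda}m_{s(t)-1}\bigr).
$$

By induction, $\{m_t\}$ is bounded. Its upper limit $\bar m$ then satisfies $\bar m\le\max(2,e^{-2\lambda}\bar m)$, so $\bar m\le2$. ∎

### A.3 Proof of Lemma 10

Summing (3) over $t$ gives $\mathbb P(Z_s>z\mid\mathcal F_s)\le C_be^{-c_0z/b^2}$ for a constant $C_b$. Thus every $Z_s$ is almost surely finite, which excludes infinite visits. By LR1 and the Borel–Cantelli lemma, almost surely

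$$
a_sZ_s\le\lambda/4\quad\text{for all large }s. \tag{7}
$$

For each rule we will define *launch times*. Whether $s$ is a launch time will be $\mathcal F_s$-measurable. The number $N_k$ of launch times with counter value $k$ will satisfy $\sup_k\mathbb EN_k<\infty$. Conditioning on $\mathcal F_s$ and using LR1 then gives

$$
\mathbb E\,\#\{\text{launch times }s:\alpha_sZ_s>\lambda/4\}\le\sum_k\mathbb E[N_k]\,C_b\,e^{-c_0\lambda/(4b^2a_k)}<\infty.
$$

So, almost surely,

$$
\alpha_sZ_s\le\lambda/4\quad\text{at all but finitely many launch times.} \tag{8}
$$

**Coordinatewise rule.** By symmetry, take $V(w)=w^i$. Choose $n$ with $3e^{-c_0n/b^2}\le1/2$. Starting from $w_s\in D_s$, up to $n$ slow steps move the iterate by at most $((1+\eta)^n-1)\|w_s\|$. Choose $\eta=\eta(b)$ so small that such steps cannot leave the outer zones.

Fix $t_0$. Call $s>t_0$ a launch time if steps $t_0,\dots,s-1$ are slow, $w_s\in D_s$, and $G^i_{s-1}>0$.

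Suppose that $s$ is a launch time, and that another launch time with the same counter value occurs at or after $s+n$. Then steps $s,\dots,s+n-1$ are slow and contain no reversal of coordinate $i$. Hence $[s,s+n)$ is regular and $u_j\ge0$ throughout it. By (3) with $z=0$, this has conditional probability at most $1/2$ given $\mathcal F_s$. Applying this at every $n$th launch time with counter value $k$ gives $\mathbb P(N_k>\ell n)\le2^{-\ell}$. Thus $\mathbb EN_k\le2n$, and (8) holds.

Now take a path on which all steps from $t_0$ onward are slow, and a visit that starts at a large time $s$. Let $s'\le\infty$ be the first step at or after $s$ with $G^i_{s'}>0$. At times $j<s'$ of the visit we have $u_j\le0$ and $\alpha_j\ge a_j$, so

$$
X_{j+1}-X_j=\ln(1+\alpha_ju_j)+\ln(r_j/r_{j+1})\le a_j(u_j+3\lambda).
$$

The rise of $X$ within the visit has three parts:

- Up to time $s'$, it is at most $a_sZ_s\le\lambda/4$, by Abel's inequality and (7).
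- Step $s'$ adds at most $2\eta+\lambda a_{s'}\le\lambda/2$.
- If the visit continues, $s'+1$ is a launch time. By (4) and (8), the further rise is at most $\lambda/4$.

The total is at most $\lambda$. A countable union over $t_0$ covers $\Omega_\eta$.

**Shared rule.** Take $\eta(b)=\eta_0$. Here $D_t=\{w:\|w\|\ge r\}$. A launch time is the first time within a visit at which $X_t\ge\lambda/2$.

Let $s_1<\dots<s_N$ be launch times with the same counter value, with $N\ge3$. They belong to different visits, so there are $t_\ell\in(s_\ell,s_{\ell+1})$ with $\|w_{t_\ell}\|<r$. By (M),

$$
\sum_{\ell=1}^{N-2}\|w_{s_{\ell+1}}-w_{t_\ell}\|_1\le\|w_{t_{N-1}}-w_{t_1}\|_1\le Cr.
$$

Each summand is at least $(e^{\lambda/2}-1)r/C$. So $N_k$ is bounded by a constant, and (8) holds.

On $\Omega_\eta$, a late launch time $s$ has $X_s\le\lambda/2+\eta$. By (4) and (8), $X_t\le\lambda$ throughout every late visit. Visits start with $X\ge0$, so $V$ is tame. ∎

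### A.4 Proof of Lemma 11

Some coordinate $i$ owned by $V$ has $G^i(0,\cdot)\not\equiv0$. This function has mean zero under $\pi_0$, which has full support. So there are states $y_\pm$ with $\pm G^i(0,y_\pm)>0$. Choose a ball around $0$ on which these signs persist and $P_w\ge P_0/2$ entrywise.

By irreducibility, there are $n$ and $p>0$ with the following property. Given the past, each block of $n$ steps has probability at least $p$ of either containing an iterate outside the ball or visiting both $y_+$ and $y_-$. By the strong law for bounded martingale differences, such blocks have lower frequency at least $p$.

Since $w_t\to0$, all but finitely many of these blocks contain a reversal of coordinate $i$. Thus $\liminf_tk^V_t/t\ge p/n$, and the polynomial form of $a_k$ gives the claim. ∎

## Appendix B. Proofs in Sections 2 and 3

### B.1 Proof of Proposition 3

The iterates stay in $(-1,1)$, so $G_t$ has the sign of $Y_{t+1}$. In particular, the stepsizes do not depend on $w_0$. The maximal runs of equal signs have independent geometric lengths $T_0,T_1,\dots$, with mean $2$ and $\mathbb P(T_k\ge x)\ge2^{-x}$. Run $k$ uses stepsize $a_k$, except that its first step uses $a_{k-1}$ when $k\ge1$.

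Suppose $\sum_ke^{-\epsilon/a_k}=\infty$ for some $\epsilon>0$. By the second Borel–Cantelli lemma, $a_kT_k\ge\epsilon$ infinitely often. Such a run multiplies the distance from $w_t$ to one of $\pm1$ by at most $e^{-\epsilon}$. This is incompatible with $w_t\to0$.

Suppose instead that $\sum_ka_k<\infty$. Then $\mathbb E\sum_t\alpha_t<\infty$, so $\prod_t(1-\alpha_t)>0$ almost surely. Trajectories started from $w_0$ and $w_0'$ differ at time $t$ by $(w_0-w_0')\prod_{j<t}(1-\alpha_j)$. On almost every noise path, at most one initial point therefore leads to $0$. Fubini's theorem completes the proof. ∎

### B.2 Proof of Theorem 5

Let $R_{\max}$ bound the absolute rewards. Since $a_0\le1$, induction gives $\|q_t\|_\infty\le\max(\|q_0\|_\infty,R_{\max}/(1-\gamma))$. So the TD errors are bounded by a constant $B$.

Fix a pair $i$ and index its visits by $n\ge0$. Let $\mathcal G_n$ be the history up to the choice of action at visit $n$. Let $x_n$ be the value of $q^i-q^i_*$ at that time, so that $x_{n+1}=x_n+\alpha_n\delta_n$ with $\alpha_n\ge a_n$. Either $\alpha_n\to0$, or $x_n$ is eventually monotone and hence convergent. In both cases $x_{n+1}-x_n\to0$.

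Fix rationals $b,\epsilon>0$, and put

$$
\xi_n=\delta_n-\mathbb E[\delta_n\mid\mathcal G_n],\qquad Z_n=\sup_{m\ge n}\sum_{j=n}^{m-1}(\xi_j-\epsilon).
$$

Hoeffding's lemma and Ville's inequality give $\mathbb P(Z_n>z\mid\mathcal G_n)\le e^{-\epsilon z/(2B^2)}$.

Let $\ell=\gamma b+2\epsilon$, and call $n$ a launch time if $x_{n-1}<\ell\le x_n$. Since $x$ is monotone while the counter is constant, each counter value has at most one launch time. The expected number of launch times with $\alpha_nZ_n>\epsilon$ is therefore at most $\sum_ke^{-\epsilon^2/(2B^2a_k)}$, which is finite.

Let $\Delta=\limsup_t\|q_t-q_*\|_\infty$, and work on $\{\Delta<b\}$. At late visits with $x_j\ge\ell$, the Bellman contraction gives $\mathbb E[\delta_j\mid\mathcal G_j]\le\gamma b-x_j\le-2\epsilon$. If $n$ is large and $x_j\ge\ell$ on $[n,m)$, Abel's inequality yields

$$
x_m\le x_n+\alpha_nZ_n-\epsilon\sum_{j=n}^{m-1}a_j.
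$$

Hence every stay above $\ell$ ends. Every late stay begins at a launch time, with $x_n\le\ell+o(1)$, and rises by at most $\epsilon$. So $\limsup_nx_n\le\gamma b+3\epsilon$.

The same argument applies to $-x_n$ and to every pair. Letting $\epsilon\downarrow0$ and $b\downarrow\Delta$ through the rationals gives $\Delta\le\gamma\Delta$. Thus $\Delta=0$. ∎

### B.3 Proof of Theorem 7

The mean update will rotate $w_t$. States with tiny features will then make the ratio of the two stepsizes depend on the quadrant, which turns the rotation into an outward spiral.

**The process.** Let $n$ be large, and set $M=n^2$, $\epsilon=n^{-2}$ and $\gamma=1-n^{-2}$. Constants in $O(\cdot)$ depend only on $C_a$. The states form a directed cycle with the following features, in order:

1. $4n$ equally spaced points going clockwise around the boundary of $[0,1]^2$, starting at $0$;
2. $M$ copies of $(0,\ \epsilon^2e_1,\ \epsilon e_1)$;
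3. $M$ copies of $(0,\ \epsilon^2e_2,\ \epsilon e_2)$;
4. $M$ copies of $(0,\ \epsilon e_1,\ 0,\ \epsilon^2e_1,\ \epsilon e_2)$.

The first state has a self-loop of probability $1/2$, which makes the chain aperiodic. Its feature is zero, so the loop affects neither iterates nor counters. We can therefore analyze the algorithm deterministically, one lap at a time.

A transition from feature $\phi$ to feature $\phi'$ has update matrix $\phi(\gamma\phi'-\phi)^\top$, of norm $O(1/n)$. Over a lap, these norms sum to $O(1)$. Around the square,

$$
\sum\phi(\phi'-\phi)^\top=J-\frac1nI,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

The discount and parts 2–4 contribute $O(1/n)$. So the update matrices of a lap sum to $J+O(1/n)$.

For large $n$, each step multiplies $w$ by an invertible matrix, and only countably many products can arise. Take $w_0$ outside a countable union of lines, so that no coordinate of any iterate is zero.

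**The counters.** Part 1 causes at most $4n$ reversals per coordinate. In part 2, the updates of coordinate 1 alternate between $\epsilon^3(\gamma-\epsilon)w^1$ and $-\epsilon^2w^1$, while $w^1$ keeps its sign. This gives $2M+O(1)$ reversals. Part 3 does the same for coordinate 2.

In part 4, coordinate 2 receives only the updates $-\epsilon^2w^2$ and reverses at most once. The updates of coordinate 1 alternate between

$$
-\epsilon^2w^1\qquad\text{and}\qquad\epsilon^3(\gamma w^2-\epsilon w^1).
$$

Write its number of reversals in part 4 of lap $m$ as $2M(\chi_m-1)$, so that $\chi_m\in[1,2]$. If $w$ stays at angular distance at least $n^{-1/2}/2$ from the axes during the lap, then

$$
\chi_m=2+O(1/M)\ \text{ if }w^1w^2>0,\qquad \chi_m=1+O(1/M)\ \text{ if }w^1w^2<0. \tag{9}
$$

Let $\beta_m=\frac1m\sum_{l=0}^{m-1}\chi_l\in[1,2]$ and $\tau_m=C_a/(2Mm)$. Throughout every late lap $m$, the stepsizes of coordinates 1 and 2 are $\tau_m(1/\beta_m+O(1/n))$ and $\tau_m(1+O(1/n))$.

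**The spiral.** Let $w(m)$ be the iterate at the start of lap $m$. For large $m$,

$$
w(m+1)=w(m)+\tau_m\bigl[\operatorname{diag}(1/\beta_m,1)J+O(1/n)\bigr]w(m).
$$

Let $\vartheta_m$ be the polar angle of $w(m)$, not reduced modulo $2\pi$. Then

$$
\vartheta_{m+1}-\vartheta_m=\tau_m\bigl(\cos^2\vartheta_m+\beta_m^{-1}\sin^2\vartheta_m+O(1/n)\bigr)\in[\tau_m/3,\ 2\tau_m],
$$

$$
\ln\frac{\|w(m+1)\|_2}{\|w(m)\|_2}=(\vartheta_{m+1}-\vartheta_m)\bigl(\Psi(\vartheta_m,\beta_m)+O(1/n)\bigr),
$$

where

$$
\Psi(\vartheta,\beta)=\frac{(\beta-1)\sin\vartheta\cos\vartheta}{\beta\cos^2\vartheta+\sin^2\vartheta}.
$$

In particular, $\vartheta_m\to\infty$ with increments tending to zero.

Between laps $m/n$ and $m$, the angle changes by $O(M^{-1}\ln n)=O(1/n)$. Suppose $\vartheta_m$ is at least $n^{-1/2}$ from the axes. Then (9) applies, with the same quadrant, to all these laps. So $\beta_m=2+O(1/n)$ in the first and third quadrants, and $\beta_m=1+O(1/n)$ in the other two.

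Finally, $\Psi$ is bounded and Lipschitz on $\mathbb R\times[1,2]$, with

$$
\Psi(\cdot,1)=0,\qquad\int_0^{\pi/2}\Psi(\vartheta,2)\,d\vartheta=\tfrac12\ln2.
$$

Each late full turn therefore increases $\ln\|w\|_2$ by $\ln2+O(n^{-1/2})$, which exceeds $1/2$ for large $n$. The variation within a turn is bounded, so $\|w_t\|_2\to\infty$. ∎
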